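\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Vp}{V_N^{\rm pool}}
\newcommand{\Vq}{V_N^{\rm priv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{The Value of Pooled Observations in Mean-Field Control with Interaction through the Law of the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ partially observed diffusions with correlated state and observation noises. All coefficients, including the sensor, may depend on the average of $d$ state coordinates and on the empirical law of the controls. The coefficients are bounded, Lipschitz, and $\frac12$-H\"older in time, and the action set $U\subset[0,1]^k$ is compact. No convexity or nondegeneracy is assumed. We prove that the optimal cost of a planner who pools all observations converges to the value of the partially observed mean-field problem. For Wasserstein-Lipschitz dependence on the law and fixed $d$, the error is $O((\log N)^{-1/k})$ uniformly in the dimension of the state. For $U=[0,1]^k$ this is the exact worst-case order, attained by systems of dimension $O(N)$. The error is algebraic when all dimensions are fixed. It is $O(e^{-c\sqrt{\log N}})$ when the observation has fixed dimension and the volatilities depend neither on the control nor on its law. If only the mean of the control enters and $U=\{0,1\}^k$, the worst-case error lies between the orders $N^{-1/(k+2)}$ and $(\log N/N)^{1/(k+8)}$, whereas with private observations it is $O(N^{-1/2})$.
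\end{abstract}

\section{Introduction}

A mean-field control problem is meant to approximate the control of a large population. For fully observed systems the approximation was justified by Lacker \cite{La} and, with interaction through the controls, by Djete \cite{Dj}. Rates without convexity were obtained in \cite{BCC,CDJS,DDJ,CDJM,Mu}. They concern interaction through the law of the state. For Wasserstein-Lipschitz data their exponents decrease with the dimension of the state, while smooth data and nondegenerate noise give $N^{-1/2}$ \cite{DDJ}. We refer to \cite{Path} for path-dependent problems and to \cite{BH} for games with interaction through the controls.

Meng, Shi and Tang \cite{MST} proved maximum principles for a partially observed mean-field system with two notable features. The observation noise also drives the state, and the coefficients of the observation depend on the control and on its distribution. They take the mean-field problem as given, which leaves the question of whether it describes a large team, and how large the team must be. A representative agent sees one observation, whereas a planner sees $N$. The planner can also change the empirical law of the controls arbitrarily fast, and so retune the sensors and volatilities of all agents to the sample at hand. The limit theorems under partial observation that we know concern other situations: decentralized models in discrete time \cite{CHFK,BK}, or particle approximations of a single controlled filter \cite{BT,BEHZ}.

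The main contribution of this paper is an answer for the forward system, with bounded Lipschitz coefficients and a compact action set $U\subset[0,1]^k$. Let $V$ be the mean-field value and $\Vp$ the value with pooled observations. We prove that $\Vp\to V$, with the following orders for $|V-\Vp|$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Dependence on the law of the control & Upper bound & Worst-case lower bound\\
\hline
Wasserstein-Lipschitz, $U=[0,1]^k$ & $(\log N)^{-1/k}$ & $(\log N)^{-1/k}$\\
through its mean, $U=\{0,1\}^k$ & $(\log N/N)^{1/(k+8)}$ & $N^{-1/(k+2)}$\\
in drift, cost and sensor; volatilities uncontrolled & $e^{-c\sqrt{\log N}}$ & \\
in drift and cost only & $N^{-1/(2k+8)}$ & \\
\hline
\end{tabular}
\end{center}
The constants depend on the number $d$ of averaged state coordinates, but not on the dimension $n$ of the state. In the third line they also depend on the dimension of the observation. The lower bounds use systems with $n=O(N)$. For the first line some growth of dimension is necessary, since we also prove an algebraic rate when all dimensions are fixed. With private observations the error is always algebraic, and it is $O(N^{-1/2})$ in the second line. The lower bounds therefore measure the value of communication. They show in particular that a single averaged scalar control rules out a dimension-free rate $N^{-1/2}$.

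The main idea is to sample the planner's actions at random times and to let a single agent replay the samples. The agent stores its own noise increments, and from this stock it manufactures the noise that the planner would have observed. The cost of the replay is controlled by a random walk reflected in the cone of positive semidefinite matrices. Several other ingredients are classical: Lagrangian relaxation as in Whittle \cite{Wh}, Maurey's sampling argument \cite{Pi}, and an entropy estimate closed by Gronwall's lemma as in Jabin and Wang \cite{JW}. Rates for piecewise constant controls in a fixed dimension go back to Krylov \cite{Kr}, whose method is different.

We do not treat the backward component of \cite{MST}. We take mean-field terms under the physical probability, since these are the limits of population averages; in \cite{MST} they are taken under the reference probability. Only the first line of the table is shown to be optimal.

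Section 2 formulates the problems and treats private observations. Section 3 develops the sampling estimate. Section 4 contains the main results.

\section{Formulation of Problem}

The time interval is $[0,1]$, and $|\cdot|$ is the Euclidean or Frobenius norm. Fix a compact set $U\subset[0,1]^k$, a point $u_*\in U$, and a nonempty class $\mathcal G$ of $1$-Lipschitz functions on $U$ vanishing at $u_*$. For a signed measure $\nu$ put $\|\nu\|=\sup_{g\in\mathcal G}|\int g\,d\nu|$, and let $\mathbb B$ be the Banach space generated by this seminorm. In the \emph{Wasserstein case}, $\mathcal G$ contains all such functions. In the \emph{mean case}, it consists of the functions $p\cdot(u-u_*)$ with $|p|\le1$, so the distance between two laws is the distance between their means.

Let $\cN_U(\eps)$ and $\cN(\eps)$ be the covering numbers of $U$ and of $(\mathcal P(U),\|\cdot\|)$. With independent uniform signs $s_i$, set
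\[
r_N=N^{-1/2}+2\sup_{u_1,\dots,u_N\in U}\E\Big\|\frac1N\sum_is_i\delta_{u_i}\Big\|.
\]
By symmetrization, the empirical measure of $N$ independent points is within $r_N$ of its expectation on average. For this and the other standard inequalities used below, see \cite{BLM}. The entropy bound for Lipschitz functions \cite{KT} gives $r_N\le CN^{-1/(k+2)}$. In the mean case $r_N\le CN^{-1/2}$.

We use the Gilbert--Varshamov bound: $\{0,1\}^J$ contains at least $e^{J/8}$ words that pairwise differ in at least $J/4$ places. We also use
\begin{equation}\label{cover}
\log\cN(\eps)\le C\eps^{-k},
\end{equation}
and the reverse bound $\log\cN(\eps)\ge c\eps^{-k}$ for small $\eps$ in the Wasserstein case with $U=[0,1]^k$. For \eqref{cover}, move a measure to an $\eps$-grid of $M\asymp\eps^{-k}$ points, order the grid along a path of neighbours, and round the cumulative masses to multiples of $1/M$. This costs $C\eps$ and leaves at most $4^M$ measures. For the reverse bound, pair the grid points and take the uniform measures on the halves selected by the words above.

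Under a reference probability $\PP$, let $w=(W,Y)$ be a standard Brownian motion, with $W$ and $Y$ of any finite dimensions. It is independent of $(\xi,\zeta)$, where $\xi\in\R^n$ is the initial state and $\zeta$ is an initial signal, possibly constant. Write $x^\circ$ for the first $d$ coordinates of $x\in\R^n$, where $0\le d\le n$.

\begin{ass}\label{ass}
The functions $b,\sigma_1,\sigma_2,h,l$ of $(t,x,u,m,\mu)\in[0,1]\times\R^n\times U\times\R^d\times\mathcal P(U)$ and the function $\Phi(x,m)$ are bounded by $L\ge1$. They are $L$-Lipschitz for
\[
|t-t'|^{1/2}+|x-x'|+|u-u'|+|m-m'|+\|\mu-\mu'\|.
\]
Moreover $\E|\xi|^2\le L^2$.
\end{ass}

This assumption holds throughout. Unless stated otherwise, the positive constants $C$ and $c$ depend only on $L,k,d$.

An \emph{environment} is a process $e=(m,\mu)$ with values in $\R^d\times\mathcal P(U)$. The state and likelihood of an agent using the control $u$ in the environment $e$ solve
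\begin{equation}\label{state}
dx=(b-\sigma_2h)\,dt+\sigma_1\,dW+\sigma_2\,dY,\qquad d\rho=\rho\,h\cdot dY,\qquad x(0)=\xi,\quad\rho(0)=1,
\end{equation}
with coefficients evaluated at $(t,x(t),u(t),e(t))$. Under the physical probability $\rho(1)\PP$, the process $W^u=Y-\int h\,dt$ is a Brownian motion, and
\[
dx=b\,dt+\sigma_1\,dW+\sigma_2\,dW^u,\qquad dY=h\,dt+dW^u.
\]
Put $\mathcal C=\int_0^1l\,dt+\Phi(x(1),m(1))$ and $\bar x(t)=\E\xi^\circ+\int_0^tb^\circ\,ds$. The processes $\bar x$ and $x^\circ$ have the same physical mean.

Let $\mathcal A$ be the set of $U$-valued processes that are progressive for the filtration of $(\zeta,Y)$. Deterministic environments are taken in $\mathcal E=C([0,1];\R^d)\times L^2(0,1;\mathbb B)$. For such $e$ and $u\in\mathcal A$, define
\[
J(u,e)=\E[\rho(1)\mathcal C],\qquad \Psi(u,e)(t)=\E\big[\rho(1)\,(\bar x(t),\delta_{u(t)})\big].
\]
The pair $(x,\log\rho)$ solves an equation with bounded Lipschitz coefficients. The variable $\rho(t)$ has bounded moments of every real order, and
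\begin{equation}\label{exp}
|\rho-\rho'|\le(\rho+\rho')|\log\rho-\log\rho'|.
\end{equation}
Hence the usual stability estimate gives
\begin{equation}\label{stab}
|\Psi(u,e)(t)-\Psi(u,e')(t)|^2\le C\int_0^t|e-e'|^2ds,\qquad |J(u,e)-J(u,e')|\le C\|e-e'\|_{\mathcal E}.
\end{equation}
By Picard iteration, $\Psi(u,\cdot)$ has a unique fixed point $e^u$.

\begin{pro}[Mean-field problem]
Find $V=\inf_{u\in\mathcal A}J(u,e^u)$.
\end{pro}

Now take $N$ independent copies $(\xi^i,\zeta^i,W^i,Y^i)$. Let $\mathscr Y_t$ be generated by all the $\zeta^i$ and all the $Y^i$ up to time $t$. A profile $\mathbf u=(u^1,\dots,u^N)$ is \emph{pooled} if it is $(\mathscr Y_t)$-progressive. It is \emph{private} if each $u^i$ is progressive for $(\zeta^i,Y^i)$. Let $(x^i,\rho^i)$ solve \eqref{state} in the environment
\[
e^N(t)=\frac1N\sum_i\big(x^{i\circ}(t),\delta_{u^i(t)}\big).
\]
Put $\PP^{\mathbf u}=\prod_i\rho^i(1)\,\PP$ and $J_N(\mathbf u)=\E^{\mathbf u}[N^{-1}\sum_i\mathcal C^i]$.

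\begin{pro}[Team problems]
Find the infima $\Vp$ and $\Vq$ of $J_N$ over pooled and private profiles, respectively.
\end{pro}

The first lemma replaces the fixed point constraint by a price.

\begin{lemma}\label{price}
For every deterministic environment $e$ there is $\Lambda_e\in\mathcal E^*$, of norm at most $C$, such that
\[
J(u,e)+\Lambda_e(\Psi(u,e)-e)\ge V\qquad\text{for all }u\in\mathcal A.
\]
\end{lemma}

\begin{proof}
By \eqref{stab} and Gronwall's lemma, $\|e^u-e\|_{\mathcal E}\le C\|\Psi(u,e)-e\|_{\mathcal E}$. Hence, for a suitable constant $C_0$, the set $\mathcal S=\{(J(u,e),\Psi(u,e)-e):u\in\mathcal A\}$ does not meet the open convex set $\{(j,z):j+C_0\|z\|_{\mathcal E}<V\}$. The Hahn--Banach theorem gives the claim once we know that $\overline{\mathcal S}$ is convex.

Take $u^1,u^2\in\mathcal A$ and $p\in(0,1)$. Their points in $\mathcal S$ are $\E\Xi^1$ and $\E\Xi^2$, where $\Xi=\rho(1)(\mathcal C,(\bar x,\delta_u)-e)$ is Bochner integrable. Choose $A_s\in\sigma(Y(s))$ of probability $p$. Use $u_*$ until time $s$, and afterwards use $u^1$ on $A_s$ and $u^2$ on $A_s^c$. As $s\downarrow0$, the resulting point is $\E[1_{A_s}\Xi^1+1_{A_s^c}\Xi^2]+o(1)$. By backward martingale convergence and Blumenthal's law, it tends to $p\E\Xi^1+(1-p)\E\Xi^2$.
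\end{proof}

Next we remove the hidden average from the environment. Given a profile $\mathbf u$ and an environment $\hat e=(\hat m,\hat\mu)$, let $(\hat x^i,\hat\rho^i)$ solve \eqref{state} in $\hat e$, and put $\Q_N=\prod_i\hat\rho^i(1)\,\PP$. We consider two cases:
\begin{enumerate}
\item[(I)] $\mathbf u$ is pooled, $\hat e$ is $(\mathscr Y_t)$-progressive, $\mathscr H_t=\mathscr Y_t$ and $r=N^{-1/2}$;
\item[(II)] $\mathbf u$ is private, $\hat e$ is deterministic, $\mathscr H_t$ is trivial and $r=r_N$.
\end{enumerate}
For a coefficient $\varphi$, let $\hat\varphi^i$ be its value along $(\hat x^i,u^i,\hat e)$. Put
\[
\langle\varphi\rangle_t=\frac1N\sum_i\E^{\Q_N}[\hat\varphi^i(t)\mid\mathscr H_t],\qquad \widehat{\mathcal C}=\int_0^1\langle l\rangle_t\,dt+\langle\Phi\rangle_1.
\]

\begin{lemma}\label{compare}
In either case, suppose that for all $t$
\[
\Big|\hat m(t)-\E\xi^\circ-\int_0^t\langle b^\circ\rangle_s\,ds\Big|\le N^{-1/2},\qquad
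\hat\mu(t)=\E^{\Q_N}\Big[\frac1N\sum_i\delta_{u^i(t)}\Bigm|\mathscr H_t\Big].
\]
Then the relative entropy satisfies $H(\PP^{\mathbf u}|\Q_N)\le CNr^2$, and $|J_N(\mathbf u)-\E^{\mathbf u}\widehat{\mathcal C}|\le Cr$.
\end{lemma}

\begin{proof}
Let $H_t$ be the relative entropy up to time $t$, and put
\[
\alpha(t)=\frac1N\sum_i\E^{\mathbf u}|x^i(t)-\hat x^i(t)|^2,\qquad \beta(t)=\E^{\mathbf u}|e^N(t)-\hat e(t)|^2.
\]
Girsanov's theorem gives $H_t=\frac12\sum_i\E^{\mathbf u}\int_0^t|h^i-\hat h^i|^2ds$. Under $\PP^{\mathbf u}$ the drift of $\hat x^i$ is $\hat b^i+\hat\sigma_2^i(h^i-\hat h^i)$. Therefore
\[
\alpha(t)+H_t/N\le C\int_0^t(\alpha+\beta)\,ds.
\]
The density of $\Q_N$ is a product, so under $\Q_N$ the pairs $(\hat x^i(t),u^i(t))$ are independent given $\mathscr H_t$. Combine Hoeffding's inequality with the entropy inequality $\E^{\mathbf u}F\le H_t+\log\E^{\Q_N}e^F$. For $\varphi=b^\circ,l,\Phi$ this gives
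\begin{equation}\label{hoef}
\E^{\mathbf u}\Big|\frac1N\sum_i\hat\varphi^i(t)-\langle\varphi\rangle_t\Big|^2\le C\frac{1+H_t}N.
\end{equation}
In case (I), the measure components of $e^N$ and $\hat e$ agree. In case (II), the same argument with McDiarmid's inequality bounds their mean square distance by $C(r^2+H_t/N)$.

Under $\PP^{\mathbf u}$, the average of the $x^{i\circ}(t)$ equals the average of the $\bar x^i(t)$ up to a term of mean square at most $C/N$. With \eqref{hoef} we obtain
\[
\beta(t)\le Cr^2+CH_t/N+C\int_0^t(\alpha+\beta)\,ds.
\]
Gronwall's lemma yields $\alpha+\beta+H_t/N\le Cr^2$. The cost estimate follows from the Lipschitz bounds and \eqref{hoef}.
\end{proof}

\begin{lemma}\label{private}
We have $|\Vq-V|\le Cr_N$. In particular, $\Vp\le V+Cr_N$.
\end{lemma}

\begin{proof}
For a private profile, let $\hat e$ be the fixed point of $N^{-1}\sum_i\Psi(u^i,\cdot)$. Case (II) applies, with $\widehat{\mathcal C}=N^{-1}\sum_iJ(u^i,\hat e)$. This number is at least $V$ by Lemma \ref{price}. It equals $J(u,e^u)$ when all agents use the same rule $u$.
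\end{proof}

\section{A Sampling Estimate for the Cost Functional}

We now prepare the lower bound for $\Vp$. From here on, $1/\eps$ is a positive integer.

For fixed $N$, the cost $J_N$ is continuous under $L^2$ convergence of controls. It therefore suffices to consider pooled profiles that take finitely many values and are constant on the intervals of a uniform \emph{fine grid}, each value being chosen at the left endpoint. We may refine this grid freely, and no constant will depend on it.

Fix such a profile and put $\hat\mu=N^{-1}\sum_i\delta_{u^i}$. Define $\hat m$ recursively on the fine grid by rounding $\E\xi^\circ+\int_0^t\langle b^\circ\rangle_sds$ to a finite set. With fine enough meshes, the error is at most $\min(\eps,N^{-1/2})$ at all times. Case (I) of Lemma \ref{compare} then applies.

A \emph{plan} is a path $(u,m,\mu)$ that is constant on the fine intervals, with values in the finite sets just fixed. A \emph{strategy} is a rule by which one agent chooses all three components of its plan, at the left endpoints, from its own past observations. We write $\Q=\rho(1)\PP$ for the resulting physical probability.

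\begin{lemma}\label{product}
Let $g$ be a measurable function of a plan and of $(\zeta,Y)$, with $|g|\le K$. Suppose that $\E^{\Q}g\ge v$ for every strategy. Let $g^i$ be its value at $(u^i,\hat e,\zeta^i,Y^i)$. Then, for $z\ge0$,
\[
\Q_N\Big(\frac1N\sum_ig^i\le v-z\Big)\le e^{-Nz^2/(2K^2)}.
\]
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_p$ be the fine grid and let $\eta>0$. For a deterministic plan put $f_p=e^{-\eta g}\,\E[\rho(1)\mid\zeta,Y]$. Obtain $f_j$ from $f_{j+1}$ by integrating out the increments of $Y$ on $[t_j,t_{j+1}]$ and then maximizing over the value of the plan on that interval. The maximizers define a strategy, so Hoeffding's lemma gives $\E f_0\le e^{-\eta v+\eta^2K^2/2}$.

The increments of the $Y^i$ are independent under $\PP$. Hence $\prod_if_j^i$ is a $\PP$-supermartingale in $j$, and
\[
\E^{\Q_N}e^{-\eta\sum_ig^i}=\E\prod_if_p^i\le(\E f_0)^N.
\]
Apply Markov's inequality with $\eta=z/K^2$.
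\end{proof}

A \emph{feature} is a process $\mathbf c(t)$ of unit vectors in $\R^D$, constant on the fine intervals. Its value is a given function of the plan and the observations up to the left endpoint. Let $G$ be a positive integer, let $\Delta\le\eps^2$ be the reciprocal of an integer, and put
\begin{equation}\label{delta}
\delta=\frac{\eps^4\Delta}{DG^2}.
\end{equation}
The feature and the numbers $G,\Delta$ will be chosen in Section 4. Divide $[0,1]$ into \emph{blocks} of length $\Delta$ and \emph{steps} $I_j=[j\delta,(j+1)\delta)$. We take the fine grid to refine the steps. Given sample times $\tau=(\tau_j)$ with $\tau_j\in I_j$, write $f^\tau(t)=f(\tau_j)$ for $t\in I_j$.

Start a matrix $R$ at $0$ at the beginning of each block. In step $j$ make the update
\begin{equation}\label{walk}
A_j=R+\delta\,\mathbf c(\tau_j)\mathbf c(\tau_j)^\top-\int_{I_j}\mathbf c\mathbf c^\top dt,\qquad F_j=(A_j)_-,\qquad R\leftarrow(A_j)_+,
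\end{equation}
where $A=A_+-A_-$ is the spectral decomposition into positive and negative parts. Since $|\mathbf c|=1$, we have $\tr F_j\le\delta$, and $\tr R$ is the sum of the $\tr F_j$ so far in the block.

The process $Z=(x,\bar x,\int_0^\cdot l\,dt,\log\rho)$ solves an equation
\[
dZ=\Gamma_0(t,x,u,m,\mu)\,dt+\Gamma(t,x,u,m,\mu)\,dw,
\]
whose coefficients satisfy the bounds of Assumption \ref{ass} with $C$ in place of $L$. Let $\gamma(t)$ be its drift. The \emph{overrun} event is
\[
\mathsf O=\Big\{G\sum_j\tr F_j>2\eps^2\Big\}\cup\Big\{\max_j\Big|\int_0^{j\delta}(\gamma-\gamma^\tau)\,dt\Big|>\eps\Big\}.
\]
Let $P_\tau$ be the law under which the $\tau_j$ are independent and uniform on $I_j$.

\begin{lemma}\label{overrun}
For every realization of the plan and the noises, $P_\tau(\mathsf O)\le C\Delta$.
\end{lemma}

\begin{proof}
Under $P_\tau$, the increment $A_j-R$ is centred and independent of $R$, with mean square at most $\delta^2$. Since $|A_+|\le|A|$, at the end of a block we have $E_\tau|R|^2\le\delta\Delta$, and so $E_\tau(\tr R)^2\le D\delta\Delta$. The blocks are independent. Hence $G\sum_j\tr F_j$ has mean at most $G(D\delta/\Delta)^{1/2}=\eps^2$ and variance at most $G^2D\delta=\eps^4\Delta$. Chebyshev's inequality handles the first event. Doob's inequality bounds the probability of the second by $C\delta/\eps^2$.
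\end{proof}

Let $\Theta$ be the following set of deterministic environments $\theta=(m^\theta,\mu^\theta)$. The path $m^\theta$ belongs to an $\eps$-net, for the uniform norm, of the $L$-Lipschitz paths starting at $\E\xi^\circ$. Such a net exists with at most $e^{C/\eps}$ elements \cite{KT}. The path $\mu^\theta$ is constant on steps, with values in a minimal $\eps$-net of $\mathcal P(U)$. Thus
\begin{equation}\label{count}
\log|\Theta|\le C\delta^{-1}\log(2\cN(\eps)).
\end{equation}
For $\theta\in\Theta$, define the priced cost and the \emph{failure} event by
\begin{align*}
\Pi&=\mathcal C+\Lambda_\theta(\bar x-m^\theta,\ \delta_{u^\tau}-\mu^\theta),\\
\mathsf F&=\mathsf O\cup\{\sup_t|m-m^\theta|>2\eps\}\cup\{\sup_t\|\mu^\tau-\mu^\theta\|>\eps\}.
\end{align*}
Note that $|\Pi|\le C$. The next lemma reduces the team problem to an inequality for one agent.

\begin{lemma}\label{reduce}
Let $K\ge1$. Suppose that $P_\tau(\mathsf O)\le C\eps/K$ for every realization, and that for all $\theta$, all $\tau$ and all strategies,
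\begin{equation}\label{single}
\E^{\Q}\Pi+K\,\Q(\mathsf F)\ge V-C\eps.
\end{equation}
Then
\[
V-J_N(\mathbf u)\le C\eps+CK\Big(\frac{\log(2\cN(\eps))}{\delta N}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
In $\Pi$, replace $l$, $b^\circ$ and $\Phi$ by their $\Q$-conditional expectations given the observations up to the current time. Add $K\Q(\mathsf F\mid\zeta,Y)$ and call the result $g_{\theta,\tau}$. By Bayes' formula, this is a function of the plan and of $(\zeta,Y)$ that does not depend on the strategy. Its expectation is the left side of \eqref{single}. Because the density of $\Q_N$ is a product, $g^i_{\theta,\tau}$ is given by the corresponding conditional expectations for agent $i$ under $\Q_N$.

Fix a realization of the pooled observations and a value of $\tau$. Choose $\theta$ with $m^\theta$ within $\eps$ of $\E\xi^\circ+\int_0^\cdot\langle b^\circ\rangle_s ds$, and $\mu^\theta$ within $\eps$ of $\hat\mu^\tau$. For this $\theta$, failure can occur only by overrun, and the average of the price terms is $O(\eps)$. Therefore
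\[
\min_{\theta\in\Theta}\frac1N\sum_ig^i_{\theta,\tau}\le\widehat{\mathcal C}+C\eps+\frac KN\sum_i\Q_N(\mathsf O^i\mid\mathscr Y_1).
\]
By Markov's inequality, the last term is at most $C\eps$ with $P_\tau$-probability at least $1/2$. Apply Lemma \ref{product} for each fixed $(\theta,\tau)$, sum over $\theta$, and integrate over $\tau$. This gives
\[
\Q_N(\widehat{\mathcal C}\le V-C\eps-z)\le2|\Theta|\,e^{-cNz^2/K^2}.
\]
Since $H(\PP^{\mathbf u}|\Q_N)\le C$, the entropy inequality yields
\[
\E^{\mathbf u}(V-C\eps-\widehat{\mathcal C})_+^2\le CK^2(1+\log|\Theta|)/N.
\]
Lemma \ref{compare} and \eqref{count} complete the proof.
\end{proof}

To verify \eqref{single}, fix $\theta$, $\tau$ and a strategy. We couple two agents with the same $(\xi,\zeta)$. The first follows the strategy and is driven by $w$. The second, marked by primes, uses $u^\tau$ in the environment $\theta$ and is driven by $w'=(W',Y')$. Since $u^\tau$ anticipates $w$ within each step, the two noises must differ.

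Let $\varrho$ be the end of the first step in which one of the conditions defining $\mathsf F$ is met, with $\varrho=1$ if there is none. It is a stopping time for $(\xi,\zeta,w)$. Call a family of matrices $\Gamma_1,\dots,\Gamma_D$ \emph{$G$-bounded} in either of two situations:
\begin{itemize}
\item $\sum_a|\Gamma_a|^2\le CG$;
\item $\mathbf c$ takes values in the standard basis of $\R^D$, and $\max_a|\Gamma_a|\le C$.
\end{itemize}

\begin{lemma}\label{couple}
Let $(\xi,\zeta)$, a Brownian motion $w'$, and a sequence of independent auxiliary uniform variables be independent. One can construct from them a Brownian motion $w$, independent of $(\xi,\zeta)$, with the following properties.
\begin{enumerate}
\item[(i)] When the auxiliary variables are fixed, $w$ on $[0,(j+1)\delta]$ is a function of $\zeta$ and of $w'$ on $[0,j\delta]$. The same holds for $Y$ and $Y'$. Moreover $(\xi,W)$ and $(Y,Y')$ are independent given $\zeta$.
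\item[(ii)] For a block $[s,s+\Delta]$, let $\mathscr K_s$ be generated by $(\xi,\zeta)$, by $w'$ up to time $s$, and by the auxiliary variables of earlier blocks. Then $w$ up to time $s$ is $\mathscr K_s$-measurable, and its increments on the block are independent of $\mathscr K_s$.
\item[(iii)] If $(\Gamma_a^s)_{a\le D}$ is $\mathscr K_s$-measurable and $G$-bounded for each block, then
\[
\sum_s\E\Big|\sum_a\Gamma_a^s\int_{s\wedge\varrho}^{(s+\Delta)\wedge\varrho}\big(\mathbf c_a\,dw-\mathbf c_a^\tau\,dw'\big)\Big|^2\le C\eps^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each coordinate of the noise we keep a \emph{stock} $S\in\R^D$, using separate auxiliary variables for different coordinates. We maintain the following property: given $\mathscr K_s$ and the part of $w$ already constructed, the stocks are independent $N(0,B)$ vectors, where $B$ is determined by the past features.

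At the start of a block, discard the old stocks and draw new ones with $B=\delta I$. At the start of each step we will have $B=\delta I+R$. Step $j$ consists of three operations, described for one coordinate.

\emph{Withdrawal.} Treat the fine intervals of $I_j$ in order. On an interval of length $\kappa$, the value of $\mathbf c$ is already known. Consider the Gaussian model
\[
S=\mathbf c\,v(\kappa)+S^+,
\]
where $v$ is a Brownian path on $[0,\kappa]$ and $S^+\sim N(0,B-\kappa\mathbf c\mathbf c^\top)$ is independent of $v$. Draw $v$ from its conditional law given $S$ and append it to $w$. Replace $(S,B)$ by $(S-\mathbf cv(\kappa),B-\kappa\mathbf c\mathbf c^\top)$. The covariance stays positive semidefinite because $\int_{I_j}\mathbf c\mathbf c^\top dt\preceq\delta I$. Given $\mathscr K_s$ and the earlier part of $w$, the new path is Brownian and independent of the new stock.

\emph{Deposit.} Add $\mathbf c(\tau_j)\,(w'((j+1)\delta)-w'(j\delta))$ to $S$. This increment of $w'$ is independent of everything used so far.

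\emph{Refill.} Add $F_j^{1/2}$ times a fresh standard Gaussian vector. By \eqref{walk}, the covariance is again $\delta I+R$, with the updated $R$.

This proves (ii) and shows that $w$ is Brownian and independent of $(\xi,\zeta)$. The withdrawal precedes the deposit, and the features depend only on $(\zeta,Y)$. This gives the first two assertions of (i). Now condition on $\xi$, $\zeta$, $Y'$ and the auxiliary variables of the $Y$-coordinates. The features become deterministic, and the construction still makes $W$ Brownian. This gives the last assertion of (i).

On $\{s<\varrho\}$, the vector of integrals in (iii) equals the initial stock, plus the refills, minus the final stock. The refills are orthogonal martingale increments. The final stock is conditionally $N(0,\delta I+R)$, because $\varrho$ is a stopping time. A term with conditional covariance $F$ contributes $\sum_{a,a'}F_{aa'}\langle\Gamma^s_a,\Gamma^s_{a'}\rangle$ to the mean square. This is at most $CG\tr F$; in the second $G$-bounded situation we use that all the covariances are diagonal. The sum in (iii) is thus at most
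\[
CG\Big(\frac{D\delta}\Delta+\E\sum_{j\delta<\varrho}\tr F_j\Big)\le C\Big(\frac{GD\delta}\Delta+2\eps^2+G\delta\Big)\le C\eps^2.\qedhere
\]
\end{proof}

By (i), for fixed auxiliary variables $u^\tau$ is an admissible control for the second agent. Put $\Pi'=\mathcal C'+\Lambda_\theta(\bar x'-m^\theta,\delta_{u^\tau}-\mu^\theta)$. Lemma \ref{price} and Fubini's theorem give
\begin{equation}\label{real}
\E[\rho'(1)\Pi']\ge V.
\end{equation}

\begin{lemma}\label{close}
Suppose that there are $G$-bounded Borel functions $\Gamma_a(t,x,m)$ such that
\begin{equation}\label{factor}
\Big|\Gamma(t,x,u(t'),m,\mu(t'))-\sum_a\mathbf c_a(t')\Gamma_a(t,x,m)\Big|\le C\eps(1+|x|)
\end{equation}
for all $t,t',x$ and $|m|\le2L$. Then, with the maximum taken over block endpoints,
\[
\E\max_s|Z(s\wedge\varrho)-Z'(s\wedge\varrho)|^2\le C\eps^2.
\]
The same statement holds when the component $\log\rho$ is deleted from $Z$ and $\Gamma$.
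\end{lemma}

\begin{proof}
Put $\Gamma_a^s=\Gamma_a(s,x(s),m^\theta(s))$. Let $t<\varrho-\delta$ lie in the block starting at $s$. The diffusion coefficients of $Z$ and $Z'$ differ from $\sum_a\mathbf c_a(t)\Gamma_a^s$ and $\sum_a\mathbf c_a^\tau(t)\Gamma_a^s$, respectively, by at most
\[
C\big(\eps(1+|x(s)|)+|x(t)-x(s)|+|x'(t)-x(s)|\big).
\]
The drift of $Z'$ differs from $\gamma^\tau(t)$ by at most $C(\eps+|x^\tau(t)-x'(t)|)$. On $[\varrho-\delta,\varrho)$ these bounds hold after adding a constant, which contributes $C\delta$ to the integrated squares. Within a block, the increments of $x$ and $x'$ have mean square at most $C\Delta$. Also $|\int_0^{s\wedge\varrho}(\gamma-\gamma^\tau)dt|\le\eps+C\delta$.

By Lemma \ref{couple}(i) and (ii), the block increments of both stopped stochastic integrals are martingale differences for $(\mathscr K_s)$. Apply Doob's inequality to their difference. Bound each increment using It\^o's isometry, for $w$ and $w'$ in their own filtrations, and Lemma \ref{couple}(iii). If $f(s)$ is the mean square in the statement with the maximum taken up to $s$, we obtain
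\[
f(s)\le C\eps^2+C\Delta\sum_{s'<s}f(s').
\]
The discrete Gronwall lemma completes the proof.
\end{proof}

\section{Main Results}

\begin{theorem}[Convergence with pooled observations]\label{upper}
Under Assumption \ref{ass}, whenever $1/\eps$ is a positive integer,
\begin{equation}\label{main}
-Cr_N\le V-\Vp\le C\eps+C\Big(\frac{\cN_U(\eps)\,\cN(\eps)\log(2\cN(\eps))}{\eps^6N}\Big)^{1/2}.
\end{equation}
Moreover, for $N\ge2$, the error $|V-\Vp|$ is at most
\begin{enumerate}
\item[(a)] $C(\log N)^{-1/k}$ in all cases;
\item[(b)] $C(\log N/N)^{1/(2k+8)}$ in the mean case, and $C(\log N/N)^{1/(k+8)}$ if also $U=\{0,1\}^k$;
\item[(c)] $CN^{-1/(2k+8)}$ if $\sigma_1,\sigma_2,h$ do not depend on $\mu$;
\item[(d)] $C'N^{-1/(9n+k+14)}$ in all cases, where $C'$ depends also on $n$ and the dimension of $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
The left inequality in \eqref{main} is Lemma \ref{private}, and $r_N$ is dominated by each stated rate.

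Take $\Delta=\eps^2$ and suppose that \eqref{factor} holds. On $\mathsf F^c$ we have $\varrho=1$ and $|\Pi-\Pi'|\le C(\eps+\max_s|Z(s)-Z'(s)|)$. Lemma \ref{close} and \eqref{exp} give
\[
\E\big[1_{\mathsf F^c}\big(|\rho(1)-\rho'(1)|+|\rho(1)\Pi-\rho'(1)\Pi'|\big)\big]\le C\eps.
\]
Since $\E\rho(1)=\E\rho'(1)=1$, it follows that $\E[\rho'(1)1_{\mathsf F}]\le\Q(\mathsf F)+C\eps$. Hence \eqref{real} implies \eqref{single} with $K=C$. Lemmas \ref{overrun} and \ref{reduce}, with \eqref{delta}, yield
\begin{equation}\label{rank}
V-\Vp\le C\eps+C\Big(\frac{DG^2\log(2\cN(\eps))}{\eps^6N}\Big)^{1/2}.
\end{equation}

It remains to choose the feature. Partition $U\times\mathcal P(U)$ into $D\le\cN_U(\eps)\cN(\eps)$ cells of diameter at most $4\eps$. Let $\mathbf c(t)$ be the basis vector of the cell containing $(u(t),\mu(t))$. Let $\Gamma_a$ be $\Gamma$ evaluated at one point of cell $a$. Then \eqref{factor} holds with $G=1$, which proves \eqref{main}.

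For (a), use \eqref{cover} and take $\eps$ of order $(\log N)^{-1/k}$, with a constant so large that the last term of \eqref{main} is $O(N^{-1/4})$. For (b), use $\cN(\eps)\le C\eps^{-k}$ together with $\cN_U(\eps)\le C\eps^{-k}$ or $\cN_U(\eps)\le2^k$, and balance the two terms. For (c), partition $U$ alone, so that $D\le C\eps^{-k}$ in \eqref{rank}.

For (d), partition $[0,1]\times\{|x|\le1/\eps\}\times\{|m|\le2L\}$ into $P\le C'\eps^{-(3n+2)}$ cells of diameter at most $\eps$, in the metric of Assumption \ref{ass}. Choose one point in each cell. Let $\mathbf c(t')$ list the entries of $\Gamma$ at these points and at $(u(t'),\mu(t'))$, divided by $C\sqrt P$. Add one coordinate to make the norm one. Let $\Gamma_a$ be $C\sqrt P$ times the corresponding matrix unit on the corresponding cell, and zero elsewhere. For the added coordinate take $\Gamma_a=0$. Then \eqref{factor} holds, also for $|x|>1/\eps$, with $D,G\le C'P$. The last term of \eqref{rank} is at most $C'(\eps^{-(9n+k+12)}/N)^{1/2}$, which gives (d).
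\end{proof}

The bound \eqref{main} contains the covering number itself, where a law of large numbers would suggest its logarithm. The next theorem shows that this cannot be avoided.

\begin{theorem}[Lower bound]\label{lower}
Let $1/\eps$ be a positive integer. Suppose that $r_N\le\eps$ and $\cN(4\eps)\ge26N\eps^2$. Then there is a system satisfying Assumption \ref{ass}, with $L=2$, $d=0$, $n\le28N$ and scalar $Y$, such that
\[
V-\Vp\ge\eps/3000.
\]
In this system only $\sigma_2$ depends on $\mu$.
\end{theorem}

\begin{proof}
The state will record which laws have been used, and the planner will choose the record after seeing the types of all agents.

Since $N\eps^2\ge1$, the integer $P=\lceil12N\eps^2\rceil$ is at most $13N\eps^2$. A maximal separated set is a net, so there are $\mu_1,\dots,\mu_{2P}\in\mathcal P(U)$ at mutual distances greater than $4\eps$. Divide $[0,1]$ into $\eps^{-2}$ intervals $T_s$ of length $\eps^2$. Put $J=P\eps^{-2}\in[12N,13N]$, and let $(v_{s,a})$ be the standard basis of $\R^{2J}$. Define
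\[
\chi_s(t)=\dist(t,\R\setminus T_s)^{1/2},\qquad
\sigma(t,\mu)=\sum_{s,a}\min\big\{\chi_s(t),(2\eps-\|\mu-\mu_a\|)_+\big\}\,v_{s,a}.
\]
At most one term is nonzero, so $\sigma$ satisfies Assumption \ref{ass} with $L=2$.

The state has two parts. The first is $X(t)=\int_0^t\sigma(t',\mu(t'))\,dY(t')\in\R^{2J}$. The second is constant and equals the $\zeta$-th basis vector of $\R^{2N}$, where the type $\zeta$ is uniform on $\{1,\dots,2N\}$. We take $b=\sigma_1=h=l=0$.

Group the indices $(s,a)$ into the $J$ pairs $\{(s,2i-1),(s,2i)\}$. A \emph{word} selects one index from each pair. Since $e^{J/8}\ge4^N$, we can assign a word to each $N$-element set $A\subset\{1,\dots,2N\}$ so that different words differ in at least $J/4$ pairs. Let $K_A$ be the set of vectors supported on the word of $A$ that have at least $7J/8$ coordinates of modulus at least $\eps/(200\sqrt J)$. For $A\ne A'$,
\[
\dist(K_A,K_{A'})\ge\sqrt{J/8}\,\frac\eps{200\sqrt J}>2\eta,\qquad \eta=\frac\eps{1200}.
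\]
Define the terminal cost by
\[
\Phi(X,\zeta)=-\max_{A\ni\zeta}\big(\eta-\dist(X,K_A)\big)_+.
\]
It is $1$-Lipschitz on the set of possible states, and it extends to $\R^{2J+2N}$ with the same bound and Lipschitz constant.

In the mean-field problem $\mu$ is deterministic, so $X(1)$ is independent of $\zeta$. For each value of $X(1)$, at most one $A$ gives a positive reward, and $\PP(\zeta\in A)=1/2$. Hence $V\ge-\eta/2$.

The planner chooses at time zero a set $A$ containing all $N$ types. It divides each $T_s$ into $P$ intervals on which $\chi_s^2$ has equal integrals, one for each index $(s,a)$ in the word of $A$. On that interval it assigns actions whose empirical law is within $r_N\le\eps$ of $\mu_a$. There $\sigma=\chi_sv_{s,a}$, because $\chi_s\le\eps$.

Since $\int\chi_s^2dt=\eps^4/4$, the coordinates of $X^i(1)$ on the word are, given the types, independent $N(0,\eps^2/(4J))$ variables. The other coordinates vanish. Each coordinate on the word falls below the threshold with probability at most $1/100$. By Markov's inequality, $X^i(1)\in K_A$ with probability at least $0.92$. Hence $\Vp\le-0.92\eta$, and the gap is at least $0.42\eta>\eps/3000$.
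\end{proof}

\begin{theorem}[Worst-case value of pooling]\label{sharp}
Fix $L\ge2$, $k$ and $d$. Let $\mathcal W_N$ be the supremum of $\Vq-\Vp$ over all systems, of all dimensions, that satisfy Assumption \ref{ass}. For all large $N$:
\begin{enumerate}
\item[(a)] in the Wasserstein case with $U=[0,1]^k$,
\[
c(\log N)^{-1/k}\le\mathcal W_N\le C(\log N)^{-1/k};
\]
\item[(b)] in the mean case with $U=\{0,1\}^k$,
\[
cN^{-1/(k+2)}\le\mathcal W_N\le C(\log N/N)^{1/(k+8)}.
\]
\end{enumerate}
The same bounds hold for the supremum of $|V-\Vp|$.
\end{theorem}

\begin{proof}
By Lemma \ref{private}, replacing $\Vq$ by $V$ costs $Cr_N$, which is negligible in both cases. The upper bounds follow from Theorem \ref{upper}.

For the lower bounds apply Theorem \ref{lower}, adding $d$ state coordinates equal to zero. In (a), $\log\cN(4\eps)\ge c\eps^{-k}$, so its hypotheses hold for $\eps$ equal to a small multiple of $(\log N)^{-1/k}$, rounded so that $1/\eps$ is an integer. In (b), $\cN(4\eps)\ge c\eps^{-k}$, so they hold for a small multiple of $N^{-1/(k+2)}$.
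\end{proof}

Both $h$ and $\sigma_2$ multiply $dY$ in \eqref{state}, and Theorem \ref{upper} treats them alike. Our last result separates them: the sensor alone cannot produce the logarithmic rate.

\begin{theorem}[Law-dependent sensor]\label{sensor}
Let Assumption \ref{ass} hold, and suppose that $\sigma_1,\sigma_2$ depend only on $(t,x,m)$. The functions $b,h,l$ may depend on $u$ and $\mu$. Then
\[
|V-\Vp|\le C\exp\big(-c\sqrt{\log N}\big),
\]
where $c,C$ depend only on $L,k,d$ and the dimension $q$ of $Y$.
\end{theorem}

\begin{proof}
Constants may now depend on $q$. Let $\eps\le1/2$ and $\Delta=\eps^{10}$. We will match the two likelihoods on a finite sample of hidden scenarios, and then show that this sample is representative for every strategy.

\emph{Step 1: a finite record of the state.} Add to $\tau$ one further independent uniform time $\tilde\tau_s$ in each block. Enlarge $\mathsf O$ by the event that $|\int_0^s(\gamma-\gamma^{\tilde\tau})dt|>\eps$ at some block endpoint $s$. By Doob's inequality, this event has $P_\tau$-probability at most $C\Delta/\eps^2=C\eps^8$.

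The \emph{record} of the block $[s,s+\Delta]$ consists of the values of the plan at $s$ and $\tilde\tau_s$, rounded to $\eps$-nets, and the increment of $Y$, rounded to $(\eps\Delta\mathbb Z)^q\cap[-1,1]^q$.

Delete $\log\rho$ from $Z$. Let $\widetilde Z$ be its Euler scheme on the blocks. In the drift it uses the recorded plan at $\tilde\tau_s$. In the diffusion term it uses the recorded $m(s)$, the true increment of $W$, and the recorded increment of $Y$. Thus $\widetilde Z(s)$ is a function of the hidden scenario $\omega=(\xi,W)$ and the records of earlier blocks.

Define the \emph{label} $\alpha(t)$ to consist of the current block, the earlier records, and the rounded value of the plan at $t$. Let $h_{\alpha(t)}(\omega)$ be $h$ evaluated at $s$, at $\tilde x(s)$ and at this rounded value. By \eqref{cover}, there are at most $\exp(\eps^{-C})$ labels and sequences of records.

\emph{Step 2: the feature.} Let $\nu$ be the conditional law of $\omega$ given $\zeta$. Draw $\omega_1,\dots,\omega_M$ independently from $\nu$, let $\nu_M$ be their empirical measure, and adjoin them to the signal of the agent. They are functions of $\zeta$ and an independent uniform variable, so \eqref{real} remains valid and $\widehat{\mathcal C}$ is unchanged. Let $\mathbf c(t)$ consist of the constant $1/2$, the vectors $h_{\alpha(t)}(\omega_i)/(2L\sqrt M)$ for $i\le M$, and one coordinate making the norm one. Take $D=qM+2$ and $G=M$. Applying Lemma \ref{overrun} conditionally on $\tilde\tau$, we get $P_\tau(\mathsf O)\le C\eps^8$.

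Fix $\theta$, $\tau$ and a strategy, use the coupling of Lemma \ref{couple}, and put $\eta=\eps+\PP(\mathsf F)^{1/4}$. The volatilities are uncontrolled, so \eqref{factor} holds with the constant coordinate of $\mathbf c$ alone. Lemma \ref{close} and a fourth moment bound on $\mathsf F$ give $\|\max_s|Z-Z'|\|_{L^2}\le C\eta$. The usual Euler estimate gives $\|\max_s|Z-\widetilde Z|\|_{L^2}\le C\eta$. Here the accumulated rounding error of $Y$ is $O(\eps)$ in $L^2$. The drift sampling error and the oscillation of $m$ on a block are bounded, and are $O(\eps)$ off $\mathsf F$.

Let $\tilde\rho(\omega)$ and $\tilde\rho'(\omega)$ be the stochastic exponentials at time $1$ of
\[
\int h_{\alpha(t)}(\omega)\cdot dY\qquad\text{and}\qquad\int h_{\alpha^\tau(t)}(\omega)\cdot dY'.
\]
By It\^o's isometry and \eqref{exp}, at the true $\omega$ they are within $C\eta$ in $L^1$ of $\rho(1)$ and $\rho'(1)$.

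Both $\Pi$ and $\Pi'$ are within $C\eta$ in $L^2$ of $f_\varkappa(\omega)+\chi$. Here $\varkappa$ is the full sequence of records, and $\chi=\Lambda_\theta(0,\delta_{u^\tau}-\mu^\theta)$ is bounded and does not depend on $\omega$. The bounded function $f_\varkappa$ is the rest of the priced cost, computed from $m^\theta$ and the linear interpolation of $\widetilde Z$. The conditional independence in Lemma \ref{couple}(i) gives
\begin{equation}\label{integr}
\E^{\Q}\Pi=\E\int\tilde\rho\,(f_\varkappa+\chi)\,d\nu+O(\eta),\qquad
\E[\rho'(1)\Pi']=\E\int\tilde\rho'\,(f_\varkappa+\chi)\,d\nu+O(\eta).
\end{equation}

At each sample point $\omega_i$, Lemma \ref{couple}(iii) shows that the two stochastic integrals, stopped at $\varrho$, differ by $O(\eps)$ in $L^2$. On a block, \eqref{walk} gives $\int(\mathbf c\mathbf c^\top-\mathbf c^\tau\mathbf c^{\tau\top})dt=\sum_jF_j-R$. So on $\mathsf F^c$ their quadratic variations differ by at most $CM\sum_j\tr F_j\le C\eps^2$. Therefore
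\begin{equation}\label{match}
\E\int|\tilde\rho-\tilde\rho'|\,d\nu_M\le C\eta.
\end{equation}

\emph{Step 3: replacing $\nu$ by $\nu_M$.} The labels may depend on the sample, so we need a uniform estimate. Condition on $\zeta$ and the sample, and put $\lambda=\nu_M-\nu$. Define
\[
\mathcal I_0=1,\qquad \mathcal I_j(t,\omega)=\int_0^t\mathcal I_{j-1}(t',\omega)\,h_{\alpha(t')}(\omega)\cdot dY(t').
\]
Then $\tilde\rho=\sum_j\mathcal I_j(1)$ and $\E\mathcal I_j(1)^2\le L^{2j}/j!$. The terms with $j>r=\lceil\log_2(1/\eps)\rceil$ therefore contribute at most $C\eps$ in $L^1$, uniformly in $\omega$.

Let $\mathcal H_i$ be the family of products of one function, either some $f_\varkappa$ or $1$, with $i$ components of functions $h_\alpha$. Choose $2\le p\le\eps^{-C}$ such that $|\mathcal H_i|\le e^p$ for all $i\le r$. Put
\[
B_{j,i}(t)=\max_{\varphi\in\mathcal H_i}\Big|\int\varphi\,\mathcal I_j(t)\,d\lambda\Big|.
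\]
For $j\ge1$, each quantity inside the maximum is a stochastic integral whose integrand is bounded by $\sqrt q\,B_{j-1,i+1}$. The $L^p$ norm of a maximum of at most $e^p$ variables is at most $e$ times the largest $L^p$ norm. The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $2\sqrt p$ \cite{CK}. Thus, for $j\ge1$ and $i+j\le r$,
\[
\sup_t\|B_{j,i}(t)\|_{L^p}\le C\sqrt p\,\sup_t\|B_{j-1,i+1}(t)\|_{L^p}.
\]
Iterating gives $\|B_{j,0}(1)\|_{L^p}\le(C\sqrt p)^jB_{0,j}$. The quantity $B_{0,j}$ does not involve the strategy. By Hoeffding's inequality, its mean over the sample is at most $C^{j+1}\sqrt{p/M}$. Removing the conditioning, we find
\[
\E\max_{\varphi\in\mathcal H_0}\Big|\int\varphi\,\tilde\rho\,d\lambda\Big|\le C\eps+(Cp)^{(r+1)/2}M^{-1/2}.
\]
The same proof applies to $\tilde\rho'$, because $\alpha^\tau$ is adapted to a filtration in which $Y'$ is Brownian. We can choose $M\le\exp(C\log^2(1/\eps))$ so that the right side is $O(\eps)$.

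\emph{Step 4: conclusion.} Combining Step 3 with \eqref{real}, \eqref{integr} and \eqref{match} gives $V\le\E^{\Q}\Pi+C\eta$. By the Cauchy--Schwarz inequality, $\PP(\mathsf F)\le C\Q(\mathsf F)^{1/2}$. Hence $\eta\le C\eps+C\eps^{-7}\Q(\mathsf F)$, and Lemma \ref{reduce} applies with $K=C\eps^{-7}$. It yields
\[
V-\Vp\le C\eps+N^{-1/2}\exp\big(C\log^2(1/\eps)\big).
\]
Take $\eps$ of order $\exp(-c\sqrt{\log N})$ with $c$ small. The opposite inequality follows from Lemma \ref{private}.
\end{proof}

\end{document}
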